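# Look-Back Cutting Planes: Logarithmically Many Dominating Points for Learned Rare-Event Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifiable importance sampling for a black-box system learns an outer approximation of the rare-event set and places a Gaussian component at each of its dominating points. The number of these points is the reason that Deep-PrAE replaces the tightest certified set, the staircase of the "lazy learner", by a neural network. We ask how many are really needed. A staircase built from $n$ samples in dimension $d$ can need order $n^{\lfloor d/2\rfloor}$, but we show that this is exceptional. Fix $d$, take any union of polyhedra at scale $R$ described by $N$ inequalities, and draw the Gaussian mean from a ball of radius $\sigma$. Then $O((R/\sigma)^{d-1}\log N)$ dominating points suffice on average, and this bound is tight. A small change to the cutting-plane search attains it, whereas the standard search can return polynomially many points for every mean in the ball. For general monotone sets at rarity $\gamma$, order $\log\gamma$ mixture components suffice on average for an efficiency certificate, and can be necessary.

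## 1 Introduction

Failure probabilities of safety-critical systems are usually too small for naive Monte Carlo, and the systems are too opaque for hand-designed importance sampling (IS). The Deep-PrAE framework of Arief et al. (2021a,b) handles this in two stages. It first learns a set that provably contains the rare-event set. It then finds the *dominating points* of the learned set, solving one mixed integer program (MIP) for each, and samples from a Gaussian mixture centered at them.

The number of dominating points thus determines both the number of MIPs and the size of the mixture. It also drives the choice of learner. Under orthogonal monotonicity, the smallest certified set is a staircase read directly from the safe samples. Arief et al. (2021a) set this *lazy learner* aside because of its many dominating points: they report 5,644 in one experiment, against 42 for a neural network. They attribute the difference to the roughness of the staircase.

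This raises a question that appears not to have been studied. *How many dominating points does a rough learned set need?* To our knowledge, the only general bound available is one point per convex piece, which is polynomial in the sample size for a staircase and exponential in the depth for a network. Our answer has three parts.

**A logarithmic law.** In fixed dimension, and on average over the Gaussian mean, the number needed is at most logarithmic in the number of pieces. No smoothness or randomness of the set is assumed. In particular, the lazy learner needs $O(\log n)$ dominating points for arbitrary data.

**A search that attains it.** We add a *look-back* step to the cutting-plane method, which lets it choose points from regions that it has already cut away. Without this step, the method can return $n^{\Omega(1)}$ points on a lazy learner for every mean in a ball.

**Matching lower bounds.** Our bound is tight in both the sample size and the spread of the mean. Moreover, if the true boundary bends toward the mean, every learner of accuracy $n^{-\Omega(1)}$ needs $\Omega(\log n)$ dominating points. In that case the lazy learner is both the least conservative learner and, among comparably accurate ones, order-optimal in its number of dominating points.

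## 2 Challenges in Counting Dominating Points

We estimate $\mu=P(X\in\mathcal S)$, where $\mathcal S\subset\mathbb R^d$ is closed, $d\ge2$, and $X\sim N(\lambda,\gamma^{-2}I)$. The event becomes rare as $\gamma\to\infty$. We write $B(x,s)$ for a closed Euclidean ball. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. Supporting details are in Appendices A and B, and the main proofs are in Appendix C.

**Dominating Points.** The overshoot of $x$ beyond $a$ is $Q(x,a)=\langle a-\lambda,x-a\rangle$. It satisfies

$$2Q(x,a)=|x-\lambda|^2-|a-\lambda|^2-|x-a|^2. \tag{1}$$

**Definition 1.** A point $a$ *covers* $x$ if $Q(x,a)\ge0$. For $\tau\ge0$, a set $A\subset\mathcal S$ is a *$\tau$-cover* if every $x\in\mathcal S$ has $Q(x,a)\ge-\tau$ for some $a\in A$. We let $D(\mathcal S,\lambda)$ be the smallest size of a $0$-cover.

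A $0$-cover with no redundant point is a dominating set in the sense of Arief et al. (2021a). A closed convex set is covered by its point nearest to $\lambda$, which gives the bound of one point per convex piece.

For an unbiased output $Z$, the relative error is $RE=\mathrm{Var}(Z)/\mu^2$. An estimator has an *efficiency certificate* if $RE$ is polynomial in $\log(1/\mu)$, which for fixed $\mathcal S$ and $\lambda$ means polynomial in $\gamma$.

**Learned Sets.** A set $\mathcal S_0\subset\mathbb R^d_+$ is *orthogonally monotone* if $\mathcal S_0+\mathbb R_+^d\subset\mathcal S_0$. We call it *boxed* if it is also closed and contains

$$\mathcal O_M=\{x\in\mathbb R^d_+:\max_jx_j\ge M\}.$$

Suppose Stage 1 labels $n$ points of $[0,M]^d$, and let $T_0$ be those outside the true set $\mathcal S_0$. The lazy learner excludes the points lying coordinatewise below some $t\in T_0$. The closure of what remains is

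$$\mathcal L_n=\{x\in\mathbb R_+^d:\text{for each }t\in T_0,\ x_j\ge t_j\text{ for some }j\}.$$

The deep learner uses $\{x\in\mathbb R_+^d:\hat g(x)\ge\hat\kappa\}$, where $\hat g$ is a ReLU network and $\hat\kappa$ is tuned so that this set contains $\mathcal L_n$.

We call a closed set $\mathcal S$ *$\omega$-accurate* if $\mathcal S_0\subset\mathcal S\subset\mathcal S_0+B(0,\omega)$. For a boxed $\mathcal S_0$ and $n$ independent uniform samples, with probability at least $1-1/n$,

$$\mathcal L_n\text{ is }\omega_n\text{-accurate},\qquad \omega_n=CM(\log n/n)^{1/d}. \tag{2}$$

**Challenges in the Worst Case.** By (1), a point of $\mathcal S$ nearest to $\lambda$ is covered by no other point of $\mathcal S$. A staircase can have order $n^{\lfloor d/2\rfloor}$ corners (Kaplan et al., 2008), and that many can be tied for nearest. So no logarithmic bound can hold for every mean. Such ties are fragile, which suggests averaging over $\lambda$.

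**Perils of the Nearest-First Search.** The existing search (Huang et al., 2018; Bai et al., 2020; Arief et al., 2021a) repeatedly adds the uncovered point nearest to $\lambda$. This minimum need not be attained, so we read the rule as minimizing over the closure of the uncovered set. Averaging over $\lambda$ does not rescue this search, because its own cuts can create ties.

**Theorem 1 (Perils of nearest-first search).** *For every $d\ge5$ there are a boxed set $\mathcal S_0$ and a ball $B(\lambda_0,\sigma)\subset[0,M]^d\setminus\mathcal S_0$ with the following property. Let $\omega>0$ be small enough, let $\mathcal S$ be $\omega$-accurate, and let $\lambda\in B(\lambda_0,\sigma)$. Then any subset of the output of the nearest-first search that covers $\mathcal S$ has at least $c\,\omega^{-(d-4)/4}$ points.*

*In particular, for large $n$ and with probability at least $1-1/n$ over uniform samples, the search returns at least $c(n/\log n)^{(d-4)/(4d)}$ points on $\mathcal L_n$, for every $\lambda$ in the ball.*

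Theorem 1 applies to every accurate learner, so replacing the staircase by a network does not remove the problem.

We briefly review other work on the size of the mixture. Dominating points go back to Ney (1983) and Sadowsky and Bucklew (1990), and Glasserman and Wang (1997) show the danger of omitting one. Owen et al. (2019) treat unions of half-spaces with one component per half-space. Bai et al. (2021) keep only the most significant dominating points, and prove a weaker guarantee that does not control the variance. Closest in aim are Song and Fellouris (2025), who cover combinatorially many regions with few tilts in structured exit problems for random walks. Our bound retains the variance guarantee and applies to arbitrary unions of polyhedra, at the price of averaging over the mean.

## 3 The Look-Back Framework

We work with the following class of sets.

**Assumption 1.** The nonempty closed set $\mathcal S$ is a union of closed convex *pieces*, each of which meets $B(\lambda_0,R)$. If the pieces are finitely many polyhedra, $N$ is the total number of inequalities describing them, with at least one per piece. Otherwise $N=\infty$.

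---

**Algorithm 1: Look-back search.**

**Input:** set $\mathcal S$, mean $\lambda$, tolerance $\tau\ge0$. **Output:** a $\tau$-cover $A$.

Start with $A=\emptyset$. While $U=\{x\in\mathcal S:Q(x,a)<-\tau\ \text{for all }a\in A\}$ is nonempty, perform one round:

1. **Search.** Pick $x\in U$ with $|x-\lambda|\le2\inf_{y\in U}|y-\lambda|$.
2. **Look back.** Put $z=\lambda+\frac34(x-\lambda)$. Let $a$ be a point of $\mathcal S$ nearest to $z$, ignoring all cuts.
3. **Project.** Let $p$ be the point nearest to $\lambda$ in a piece containing $a$. Let $p'$ be the point nearest to $\lambda$ in a piece containing $x$.
4. **Cut.** Add $a$, $p$ and $p'$ to $A$.

---

A round costs two MIPs and two convex quadratic programs. The algorithm does not use $N$, $R$ or $\sigma$. Since $p'$ covers a whole piece, there are never more rounds than pieces.

**Theorem 2 (Logarithmic law).** *Suppose Assumption 1 holds, and let $\lambda$ be uniform on $B(\lambda_0,\sigma)$ with $0<\sigma\le R$. Whatever choices Algorithm 1 makes, it stops within $K(\lambda)$ rounds, for a measurable function $K$ with*

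$$E\,K(\lambda)\le C\left(\frac R\sigma\right)^{d-1}\log\left(2+\min\left\{N,\frac{\sigma}{\sqrt\tau}\right\}\right).$$

*Here $\sigma/\sqrt\tau=\infty$ if $\tau=0$. In particular, $E\,D(\mathcal S,\lambda)\le C(R/\sigma)^{d-1}\log(2+N)$.*

A linear change of variables extends the theorem to any positive definite covariance, with distances measured in the Mahalanobis norm.

To explain the logarithm, we start from the identity

$$Q(x,a)=|x-a|^2+2\left(|x-z|^2-|a-z|^2\right),\qquad z=\lambda+\tfrac34(x-\lambda). \tag{3}$$

It shows that the look-back point covers $x$ with margin at least $|x-a|^2$. This margin forces rounds with $|x-a|\approx\varepsilon$ to produce pairs $(z,a)$ that are about $\varepsilon$ apart. However rough $\mathcal S$ is, these pairs lie on a $d$-dimensional Lipschitz surface, so about $\varepsilon^{-d}$ positions are available. A position determines $\lambda$ to within $O(\varepsilon)$, so it is used with probability $O(\varepsilon^d)$. Each dyadic scale therefore contributes a bounded expected number of rounds. A separate argument shows that only $O(\log N)$ scales matter.

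**Corollary 1 (Learned sets).** *Fix $\lambda_0\in[0,M]^d$, $0<\sigma\le M$, and any $n\ge2$ Stage 1 samples in $[0,M]^d$. With $\tau=0$, the expected output size of Algorithm 1 is at most*

- *$C(M/\sigma)^{d-1}\log n$ for the lazy learner;*
- *$C(M/\sigma)^{d-1}\,\ell\log(w+1)$ for a deep learner with $\ell$ hidden layers of width $w$.*

On the instance of Theorem 1, the look-back step thus reduces the count from $n^{\Omega(1)}$ to $O(\log n)$. A positive tolerance is enough for simulation, and lets us treat sets that are not polyhedral.

**Proposition 1 (Certifiable IS).** *Let $\mathcal S$ be orthogonally monotone and satisfy Assumption 1. Let $\lambda\in B(\lambda_0,R)$ with $r=\mathrm{dist}(\lambda,\mathcal S)>0$, and run Algorithm 1 with $\tau=\gamma^{-2}$. Then IS from the equal-weight mixture of $N(a,\gamma^{-2}I)$, $a\in A$, has $RE\le C|A|(1+\gamma r)^d$ and an efficiency certificate.*

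By Theorem 2, this mixture has $O(\log\gamma)$ components on average when $R$ and $\sigma$ are fixed. Discretizing the set at resolution $1/\gamma$ gives only a polynomial bound.

We next show that neither logarithm can be removed, under a mild condition on the true set.

**Definition 2.** Let $a^*$ be a point of $\mathcal S_0$ nearest to $\lambda$, at distance $r>0$, and let $0<\beta\le\frac12$. We call $\mathcal S_0$ *$\beta$-concave at $a^*$* if, for some $t_0>0$ and all $t\in(0,t_0]$, there is $x_t\in\mathcal S_0$ with $|x_t-a^*|=t$ and $Q(x_t,a^*)\le-\beta t^2$.

For a $C^2$ boundary, this holds for some $\beta$ as soon as one principal curvature at $a^*$ bends toward $\lambda$.

**Theorem 3 (The logarithm is necessary).** *Suppose $\mathcal S_0$ is $\beta$-concave at $a^*$.*

1. *Every $\omega$-accurate set $\mathcal S$ satisfies*
$$D(\mathcal S,\lambda)\ge\frac{\log\big(\beta t_0^2/(2r\omega)\big)}{2\log(5/\beta)}.$$
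2. *Suppose also that $\mathcal S_0$ is orthogonally monotone and $\beta>1/4$, and fix $q>0$. For all large $\gamma$, any mixture $\sum_{j=1}^k\alpha_jN(b_j,\gamma^{-2}I)$ that estimates $P(X\in\mathcal S_0)$ with $RE\le\gamma^q$ has $k\ge c_\beta\log\gamma$. The centers and weights are arbitrary.*

The dependence on $R/\sigma$ is also unavoidable, and it multiplies the logarithm.

**Theorem 4 (Tightness).** *Let $d\ge2$, $R/\sigma\ge C$ and $M=R/\sqrt d$. There are a boxed set $\mathcal S_0$ and a ball $B(\lambda_0,\sigma)\subset[0,M]^d$ such that, for $n\ge(R/\sigma)^{5d}$ uniform samples, with probability at least $1-1/n$,*

$$D(\mathcal L_n,\lambda)\ge c\,(R/\sigma)^{d-1}\log n\qquad\text{for all }\lambda\in B(\lambda_0,\sigma).$$

Finally, we note the ideas borrowed from other areas. Averaging over a perturbation of a worst-case input is smoothed analysis (Spielman and Teng, 2004), although here only the $d$ coordinates of the mean are perturbed. The Lipschitz surface above is the parametrization of a monotone relation due to Minty (1962). Generating a cut from an intermediate point resembles the in-out method of Ben-Ameur and Neto (2007). By (1), covering is the relation that defines Gabriel graphs, whose expected size for random points was studied by Devroye (1988). Gabriel neighbors are the points that every cover must contain, and in general they do not form a cover.

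## 4 Worked Examples

The following examples are analytical. We report no simulations.

**Spherical Safe Region.** Let $\mathcal S_0=\{x\in\mathbb R^d_+:|x|\ge1\}$. Let $\lambda$ be uniform on a fixed closed ball in the open positive quadrant on which $|\lambda|<1/2$. Here $a^*=\lambda/|\lambda|$ and $r=1-|\lambda|$. On the unit sphere, $Q(x,a^*)=-\frac r2|x-a^*|^2$, so $\beta=r/2>1/4$.

By (2), Corollary 1 and Theorem 3, the lazy learner on $n$ uniform samples has $E\,D(\mathcal L_n,\lambda)=\Theta(\log n)$. Next take the orthants $y+\mathbb R^d_+$, with $y\ge0$ and $|y|=1$, as pieces of $\mathcal S_0$. Our results then show that an efficient mixture of mean shifts needs $\Theta(\log\gamma)$ components on average.

**A Point, a Ball and a Sphere.** This is the instance behind Theorem 1. Use orthonormal coordinates $(w,\zeta,h)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$, with the $h$-axis along $(1,\dots,1)$, and let $\lambda_0=(\mathbf e_1,0,0)$. In the hyperplane $h=L$ place

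$$b_1=(0,1,L),\qquad \mathcal B=\{|w|^2+(\zeta-7)^2\le20\},\qquad \mathcal Z=\{|w|=6,\ \zeta=2\},$$

and let $\mathcal Y=\{b_1\}\cup\mathcal B\cup\mathcal Z$. For large $L$, the search on the monotone set $\mathcal Y+\mathbb R^d_+$ selects only points of $\mathcal Y$.

Write $\xi=w_1$. The nearest-first search begins with $b_1$, which covers $\{\zeta\ge\xi+1\}$. It then takes $b_2=(2\mathbf e_1,3,L)\in\mathcal B$, which covers $\{\xi+3\zeta\ge11\}$. What remains is the band $\{1<\xi<5\}$ of $\mathcal Z$. The nearest points of its closure form the whole sphere $\mathcal Z\cap\{\xi=5\}$, and none of them covers another. Moving $\lambda$ does not break this tie, since $\mathcal Y$ is invariant under rotations of $w$.

For $x$ near one of the tied points, the look-back point lies on $\mathcal Z$ at $\xi\approx5.1$. It is already covered, so the nearest-first search would never choose it. Yet it covers a fixed neighborhood of $x$, and finitely many such points cover the whole tie.

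## 5 Discussion and Future Work

In fixed dimension, we have determined the smoothed number of dominating points up to a constant factor and given a search that attains it. For a typical mean, roughness of the learned set costs only a logarithm. The rule used to select the points can cost a polynomial.

There are three limitations. First, our constants grow at least exponentially with $d$, so the bounds do not predict the counts in a particular 15-dimensional experiment. Second, the learned set is fixed while the mean varies. Stage 1 may use the nominal mean $\lambda_0$ freely, but Theorem 2 does not cover samples adapted to the realized $\lambda$. Third, we bound the number of MIPs and not their difficulty, so a network may still be useful for making each MIP smaller.

We do not know whether the nearest-first search obeys a logarithmic law for $d\le4$. It would also be of interest to extend Theorem 2 to the light-tailed inputs of Arief et al. (2021b).

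---

# Appendices

Appendix A verifies the facts about learned sets used in Section 2. Appendix B describes the implementation of Algorithm 1. Appendix C contains the proofs.

## A Further Details for Section 2

**Accuracy of the lazy learner.** Statement (2) is a version of Lemma 1 of Arief et al. (2021a). Divide $[0,M]^d$ into $m^d$ cubes of side $h=M/m$, where $m=\lfloor(n/(2\log n))^{1/d}\rfloor$. Every cube contains a sample, except with probability at most $m^de^{-n/m^d}\le1/n$.

Monotonicity gives $\mathcal S_0\subset\mathcal L_n$. Conversely, suppose $x\ge0$ lies below no safe sample, and put $x'=x+2h(1,\dots,1)$. Either $x'\in\mathcal O_M$, or there is a sample between $x$ and $x'$, which cannot be safe. In both cases $x'\in\mathcal S_0$. Taking closures gives (2).

**The worst case.** Let $k=\lfloor d/2\rfloor$, $m=\lfloor n/k\rfloor-1$ and $M=d$. Choose $0<s_1<\dots<s_m<1$ and put $t_i=\sqrt{1-s_i^2}$. In each of $k$ disjoint coordinate pairs, place the safe points

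$$(s_1,M),\ (s_2,t_1),\ \dots,\ (s_m,t_{m-1}),\ (M,t_m),$$

with all other coordinates equal to $M$. Within $[0,M)^d$, the set $\mathcal L_n$ requires each pair to lie in $\bigcup_i((s_i,t_i)+\mathbb R^2_+)$. Its $m^k$ corners are all nearest to the origin, so $D(\mathcal L_n,0)\ge m^k$.

## B Further Details on Implementing Algorithm 1

**Pieces of the lazy learner.** Given $x\in\mathcal L_n$, round each $x_j$ down to the set $\{0\}\cup\{t_j:t\in T_0\}$. The result still lies in $\mathcal L_n$. Hence $\mathcal L_n$ is a union of at most $(n+1)^d$ orthants with vertices in $[0,M]^d$, and $N\le d(n+1)^d$.

**Pieces of the deep learner.** Each layer splits a linear region into at most $(w+1)^d$ parts. So there are at most $(w+1)^{d\ell}$ closed regions, each described by at most $\ell w$ inequalities. Take as pieces their nonempty intersections with $\{\hat g\ge\hat\kappa\}\cap[0,M]^d$, together with the $d$ orthants forming $\mathcal O_M$. Then $\log N\le C\ell\log(w+1)$.

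In both cases Assumption 1 holds with $R=\sqrt dM$, so Corollary 1 follows from Theorem 2.

**Subproblems.** The pieces are never enumerated. Step 1 is the MIP of Arief et al. (2021a), solved only approximately. Step 2 is the same MIP with center $z$ and no cuts. In Step 3, a piece containing a given point is found by rounding, or from an activation pattern at that point. Projecting onto it is a convex quadratic program.

## C Proofs

### C.1 Proofs for the Logarithmic Law

Translate so that $\lambda_0=0$. Let $x_k,z_k,a_k,p_k$ be the points of round $k$, and put

$$e_k=|x_k-a_k|,\qquad u_k=z_k+a_k.$$

A piece containing $x_k$ also contains a point $y$ with $|y-\lambda|\le2R$. By convexity it contains $y/4+3x_k/4$, which is within $R/2$ of $z_k$. Hence, in every round,

$$|a_k-z_k|\le R/2. \tag{4}$$

Call $(z,a)$ a *nearest pair* if $a$ is a point of $\mathcal S$ nearest to $z$ and $|a-z|\le R/2$. For two nearest pairs,

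$$\big(|a'-z|^2-|a-z|^2\big)+\big(|a-z'|^2-|a'-z'|^2\big)=2\langle a-a',z-z'\rangle, \tag{5}$$

and both brackets are nonnegative. With $u=z+a$ and $u'=z'+a'$, it follows that

$$|z-z'|^2+|a-a'|^2\le|u-u'|^2. \tag{6}$$

Let $\mathcal M$ be the set of sums $z+a$ over nearest pairs. By (6), each $u\in\mathcal M$ determines its pair. Define $\Lambda(u)=4z-3a$. By (5) and (6), $\Lambda$ is $4$-Lipschitz on $\mathcal M$. Neither $\mathcal M$ nor $\Lambda$ depends on $\lambda$. Since $4z_k=\lambda+3x_k$,

$$|\Lambda(u_k)-\lambda|=3e_k. \tag{7}$$

**Lemma 1 (Separation).** *If $j<k$, then $|u_j-u_k|>\max\{e_k/2,\sqrt\tau\}$.*

*Proof.* We use in turn (3), the inequality $|x_k-z_k|\ge|a_k-z_k|$, and (5):

$$\begin{aligned}-\tau>Q(x_k,a_j)&\ge|x_k-a_j|^2-2\big(|a_j-z_k|^2-|a_k-z_k|^2\big)\\&\ge|x_k-a_j|^2-4\langle a_j-a_k,z_j-z_k\rangle\\&\ge|x_k-a_j|^2-|u_j-u_k|^2.\end{aligned}$$

So $|u_j-u_k|$ exceeds both $\sqrt\tau$ and $|x_k-a_j|$. By (6), $e_k\le|x_k-a_j|+|a_j-a_k|<2|u_j-u_k|$. ∎

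**Lemma 2 (Covering).** *For $0<s\le49R$, the set $\mathcal M(s)=\{u\in\mathcal M:|\Lambda(u)|\le s\}$ is a union of at most $C(R/s)^{d-1}$ sets of diameter at most $Cs$.*

*Proof.* Since $u=(\Lambda(u)+7a)/4$, it suffices to cover the corresponding points $a$. These satisfy $|a|=|\Lambda(u)+4(a-z)|\le s+2R$. The points with $|a|<20s$ form one set. Split the others into shells $\rho\le|a|<9\rho/8$, where $\rho=20s(9/8)^i$. Split each shell by direction into at most $C(\rho/s)^{d-1}$ cells, so that the unit directions within a cell differ by at most $s/\rho$.

Let $a,a'$ lie in one cell, with $t=|a|-|a'|\in[0,\rho/8]$. Then $|a-a'|\le t+2s$. Let $(z,a)$ be a nearest pair with sum $u\in\mathcal M(s)$. From $|a'-z|\ge|a-z|$ and $a-z=(a-\Lambda(u))/4$, we get $\langle a-a',a-\Lambda(u)\rangle\le2|a-a'|^2$. Therefore

$$\rho t\le\langle a-a',a\rangle\le2(t+2s)^2+s(t+2s)=2t^2+9st+10s^2\le0.7\rho t+10s^2.$$

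This gives $t<2s$, so $|a-a'|\le4s$. Since $d\ge2$, the cell counts form a geometric series, with sum at most $C(R/s)^{d-1}$. ∎

**Lemma 3 (One scale).** *For each $0<\varepsilon\le8R$ there is a measurable function $Y_\varepsilon$ on $B(0,\sigma)$ with*

$$E\,Y_\varepsilon(\lambda)\le C\big(R/\max\{\sigma,\varepsilon\}\big)^{d-1}$$

*and the following property. Any subset of $\{u\in\mathcal M:|\Lambda(u)-\lambda|\le6\varepsilon\}$ with pairwise distances greater than $\varepsilon/2$ has at most $Y_\varepsilon(\lambda)$ points.*

*Proof.* Put $s=\sigma+6\varepsilon$. By Lemma 2, we can partition $\mathcal M(s)$ into at most $C(R/s)^{d-1}(s/\varepsilon)^d$ nonempty parts of diameter at most $\varepsilon/2$. Choose a representative of each part. Let $Y_\varepsilon(\lambda)$ count the representatives $u$ with $|\Lambda(u)-\lambda|\le8\varepsilon$.

The points of a separated subset lie in distinct parts, and their representatives are counted because $\Lambda$ is $4$-Lipschitz. Each representative is counted with probability at most $\min\{1,(8\varepsilon/\sigma)^d\}$. Since $s$ is comparable to $\max\{\sigma,\varepsilon\}$, the bound follows. ∎

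**Lemma 4 (Far rounds).** *At most $C$ rounds have $e_k>8R$.*

*Proof.* In such a round write $x_k-\lambda=\rho_kv_k$ with $|v_k|=1$. By (4), $\rho_k>30R$, and $a_k-\lambda$ is within $\rho_k/60$ of $\frac34\rho_kv_k$. Partition the unit sphere into $C$ cells within which inner products are at least $0.95$. If far rounds $j<k$ have directions in one cell, then

$$0>Q(x_k,a_j)=\langle a_j-\lambda,x_k-\lambda\rangle-|a_j-\lambda|^2\ge0.69\rho_j\rho_k-0.59\rho_j^2.$$

So $\rho_k<0.86\rho_j$. On the other hand $U$ only shrinks, so Step 1 gives $\rho_k\ge\rho_j/2$. Since $0.86^5<1/2$, each cell accounts for at most five far rounds. ∎

The next lemma is a standard Remez-type estimate, which we prove for completeness.

**Lemma 5.** *Let $g$ be a nonzero polynomial of degree at most two, and let $0<\eta\le\sigma$. The probability that $g$ has a zero in $B(\lambda,\eta)$ is at most $C\sqrt{\eta/\sigma}$.*

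*Proof.* Rescale so that $\sigma=1$ and $\max_{B(0,1)}|g|=|g(y_0)|=1$ for some $y_0\in B(0,1)$. By equivalence of norms, $|\nabla g|\le C$ on $B(0,2)$. So the event implies $|g(\lambda)|\le t:=C\eta$, and we may assume $t\le1/4$.

On a ray $y_0+sv$ with $|v|=1$ and $0\le s\le2$, we have $g=g(y_0)\prod_i(1-s/s_i)$, over at most two complex roots $s_i$. If $|g|\le t$, some factor has modulus at most $\sqrt t\le1/2$. Then $|s_i|\le4$ and $|s-s_i|\le4\sqrt t$. These values of $s$ have total length at most $16\sqrt t$. Integrating in polar coordinates about $y_0$ completes the proof. ∎

Now suppose $N<\infty$. Let $\mathcal F$ consist of the nonempty affine subspaces obtained by making at most $d$ of the inequalities tight, including $\mathbb R^d$ itself. Then $|\mathcal F|\le(N+1)^d$, and $\mathcal F$ contains the affine hull of every nonempty face of every piece. Let $\pi_F$ be the orthogonal projection onto $F$, and put

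$$\Phi_F(y)=\tfrac14y+\tfrac34\pi_Fy.$$

This affine map satisfies $\pi_F\Phi_F=\pi_F$. Its inverse is $z\mapsto4z-3\pi_Fz$, which is $4$-Lipschitz.

Let $\mathcal G$ consist of the following polynomials in $z$, all of degree at most two:

- $\mathrm{dist}^2(z,F)-\mathrm{dist}^2(z,F')$, for $F,F'\in\mathcal F$;
- $f(\pi_Fz)$, for $F\in\mathcal F$ and each defining inequality $f\ge0$.

Put $\eta=\sigma(N+1)^{-6d-2}$. Call $\lambda$ *regular* if, for all $F\in\mathcal F$ and all nonzero $g\in\mathcal G$, the polynomial $g\circ\Phi_F$ has no zero in $B(\lambda,\eta)$. There are at most $2(N+1)^{3d}$ such pairs $(F,g)$, so Lemma 5 gives

$$P(\lambda\text{ is not regular})\le C/(N+1). \tag{8}$$

**Lemma 6 (Small scales).** *Suppose $\lambda$ is regular and $e_k<\eta/16$. Then $p_k$ covers $x_k$. Moreover, $u=(\lambda+7p_k)/4$ belongs to $\mathcal M$ and satisfies $\Lambda(u)=\lambda$.*

*Proof.* Let $P$ be the piece used to define $p_k$. Let $F$ be the affine hull of the face of $P$ that has $a_k$ in its relative interior. Then $a_k=\pi_Fz_k$, so $\Phi_F^{-1}(z_k)=\Lambda(u_k)$. By (7), $z_k$ lies in the convex set $V=\Phi_F(B(\lambda,\eta))$. By regularity, each $g\in\mathcal G$ is identically zero or has a constant strict sign on $V$.

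We claim that for every $z\in V$, the point $\pi_Fz$ lies in $P$ and is a point of $\mathcal S$ nearest to $z$. Membership in $P$ follows from constancy of signs. A nearest point to $z$ has the form $\pi_{F'}z\in P'$, for some piece $P'$ and some $F'\in\mathcal F$. Constancy of signs gives $\pi_{F'}z_k\in P'$, and so $\mathrm{dist}(z_k,F')\ge\mathrm{dist}(z_k,F)$. The same inequality then holds at $z$, which proves the claim.

Apply the claim to $z^*=\Phi_F(\lambda)$, and put $b=\pi_F\lambda$. Then $b$ is the projection of $z^*$ onto $P$. Since $b-\lambda=4(b-z^*)$, it is also the projection of $\lambda$ onto $P$, so $b=p_k$. Moreover $|b-z^*|=|b-\lambda|/4\le R/2$. Thus $(z^*,b)$ is a nearest pair, its sum is $(\lambda+7b)/4$, and $4z^*-3b=\lambda$.

It remains to show that $b$ covers $x_k$. We have $|b-a_k|=|\pi_F\lambda-\pi_F\Lambda(u_k)|\le3e_k$, so $|x_k-b|\le4e_k<\eta/4$. Therefore $z=z^*+(x_k-b)$ lies in $V$. Let $\nu$ be the component of $x_k-b$ orthogonal to $F$. By the claim,

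$$|z^*-b+\nu|=\mathrm{dist}(z,F)\le|z-x_k|=|z^*-b|.$$

Hence $\langle b-z^*,\nu\rangle\ge0$, and $Q(x_k,b)=4\langle b-z^*,\nu\rangle\ge0$. ∎

*Proof of Theorem 2.* By Lemma 1 and (7), at most $Y_\varepsilon(\lambda)$ rounds have $\varepsilon\le e_k<2\varepsilon$. Fix $0<\delta\le\sigma$. By Lemma 4, the number of rounds with $e_k\ge\delta$ is at most

$$K_\delta(\lambda)=C+\sum_{i\ge0:\ 2^i\delta\le8R}Y_{2^i\delta}(\lambda).$$

The scales above $\sigma$ contribute a geometric series, so Lemma 3 gives

$$E\,K_\delta\le C(R/\sigma)^{d-1}\big(1+\log(\sigma/\delta)\big). \tag{9}$$

Suppose $\tau>0$, and take $\delta=\min\{\sigma,\sqrt\tau\}$. By Lemma 1, the rounds with $e_k<\delta$ have points $u_k$ more than $\delta$ apart, so there are at most $Y_\delta(\lambda)$ of them. Taking $K=K_\delta+Y_\delta$ proves the bound with $\sigma/\sqrt\tau$.

Suppose $N<\infty$, and take $\delta=\eta/16$. If $\lambda$ is not regular, we use the fact that there are at most $N$ rounds. If $\lambda$ is regular, consider the rounds with $e_k<\delta$. By Lemma 6, $p_k$ covers $x_k$, while no earlier point of $A$ does. So these $p_k$ are distinct, and they give distinct solutions $u\in\mathcal M$ of $\Lambda(u)=\lambda$. Any finite set of solutions has pairwise distances above $\varepsilon/2$ for all small $\varepsilon$. We may therefore take

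$$K=K_\delta+\liminf_{i\to\infty}Y_{2^{-i}\sigma}+N\cdot\mathbf 1\{\lambda\text{ is not regular}\}.$$

By (8), (9), Lemma 3 and Fatou's lemma, $E\,K\le C(R/\sigma)^{d-1}\log(2+N)$. When both cases apply, we use the better one. Finally, $|A|\le3K$. ∎

*Proof of Proposition 1.* For $x\in\mathcal S$, choose $a\in A$ with $Q(x,a)\ge-\gamma^{-2}$. By (1), the likelihood ratio at $x$ is at most

$$|A|\exp\big(-\gamma^2Q(x,a)-\gamma^2|a-\lambda|^2/2\big)\le e|A|e^{-\gamma^2r^2/2}.$$

So the second moment of the output is at most $e|A|e^{-\gamma^2r^2/2}\mu$.

Let $a^*$ be a point of $\mathcal S$ nearest to $\lambda$, and put $h=1/(\gamma(1+\gamma r))$. By monotonicity, $a^*+[0,h]^d\subset\mathcal S$. The density of $X$ on this cube is at least $c\gamma^de^{-\gamma^2r^2/2}$. Thus $\mu\ge c(1+\gamma r)^{-d}e^{-\gamma^2r^2/2}$, which gives the bound on $RE$.

The rounds with $e_k\le8R$ have $|u_k|\le CR$, and by Lemma 1 these points are $1/\gamma$ apart. Together with Lemma 4, this gives $|A|\le C(1+\gamma R)^d$ for every $\lambda\in B(0,R)$. So $RE$ is polynomial in $\gamma$. ∎

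### C.2 Proofs for the Lower Bounds

**Lemma 7.** *Let $0<\beta\le1/2$ and $t_1>0$, and let $|x_t-a^*|=t$ for $t\in[t_1,t_0]$. Suppose a set $Y$ contains, for each such $t$, a point $y$ with $|x_t-y|^2\le(1-\beta)t^2$. Then $|Y|\ge\log(t_0/t_1)/\log(5/\beta)$.*

*Proof.* Such a point has $|y-a^*|\in[\beta t/2,2t]$. These intervals are disjoint for $t=t_0(\beta/5)^i$, $i\ge0$. ∎

*Proof of Theorem 3.* By (1) and Definition 2,

$$|x_t-\lambda|^2\le r^2+(1-2\beta)t^2. \tag{10}$$

For part 1, every $a\in\mathcal S$ has $|a-\lambda|^2\ge r^2-2r\omega$. If $a$ covers $x_t$, then (1) and (10) give $|x_t-a|^2\le(1-2\beta)t^2+2r\omega$. Apply Lemma 7 with $t_1^2=2r\omega/\beta$.

For part 2, constants may also depend on $r$, $t_0$, $\beta$ and $q$. Put $m_t=\min\{t_0,\min_j|x_t-b_j|\}$. The mixture density is at most the largest component density. Integrating over the cube $x_t+[0,\gamma^{-2}]^d\subset\mathcal S_0$ and using (10), we find that the second moment of the output is at least

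$$c\gamma^{-d}\exp\Big(\gamma^2\big[m_t^2/2-r^2-(1-2\beta)t^2\big]\Big).$$

Also $\mu\le P(|X-\lambda|\ge r)\le C\gamma^de^{-\gamma^2r^2/2}$. Hence $RE\le\gamma^q$ implies

$$m_t^2\le(1-2\beta')t^2+C\gamma^{-2}\log\gamma,\qquad\beta'=(4\beta-1)/2>0.$$

For $t\ge t_1=C\gamma^{-1}\sqrt{\log\gamma}$, the right side is at most $(1-\beta')t^2<t_0^2$. So Lemma 7 applies to the centers $b_j$, with $\beta'$ in place of $\beta$. ∎

*Proof of Theorem 4.* Put $\rho=M/4$ and $\lambda_0=(\rho,\dots,\rho)$, and move the origin to $\lambda_0$. The points of $\mathcal O_M$ now have norm at least $3\rho$.

Choose a set $\mathcal V$ of at least $c(\rho/\sigma)^{d-1}$ unit vectors, with pairwise distances at least $30\sigma/\rho$ and all coordinates in $[0.8/\sqrt d,1.2/\sqrt d]$. For each $v\in\mathcal V$, take a circle with center $-\rho v$ and radius $2\rho$ that passes through $\rho v$. Let $\Gamma_v$ be its arc within distance $10\sigma$ of $\rho v$. On the circle, $|y|^2=\rho^2+|y-\rho v|^2/2$, so

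$$\rho^2\le|y|^2\le\rho^2+50\sigma^2\qquad(y\in\Gamma_v). \tag{11}$$

Define $\mathcal S_0=\mathcal O_M\cup\bigcup_v(\Gamma_v+\mathbb R^d_+)$.

Fix $|\lambda|\le\sigma$ and $v\in\mathcal V$. Let $\lambda'$ be the projection of $\lambda$ onto the plane of the circle, and put $g=\lambda'+\rho v$. The point of the circle nearest to $\lambda$ is $a_v=-\rho v+2\rho g/|g|$, and $|a_v-\rho v|\le4\sigma$. For $0<t\le\sigma$, choose $x_t\in\Gamma_v$ with $|x_t-a_v|=t$. Then

$$Q(x_t,a_v)=-\frac{2\rho-|g|}{4\rho}\,t^2\le-t^2/8. \tag{12}$$

Let $\mathcal S$ be $\omega$-accurate with $80\rho\omega\le\sigma^2$, and let $A$ be a $0$-cover. If $a\in A$ covers $x_t$, then $|a-\lambda|\le|x_t-\lambda|\le2\rho$, so $a$ is not within $\omega$ of $\mathcal O_M$. Thus $a$ is within $\omega$ of $y+\nu$, for some $\nu\ge0$ and some $y=y(a)$ on an arc. Fix one such choice for each $a$.

By (1), covering means $\psi(a)\le|x_t-\lambda|^2$, where $\psi(a)=|a-\lambda|^2+|x_t-a|^2$. The function $\psi$ increases with the distance from $(\lambda+x_t)/2$. For large $\rho/\sigma$, the choice of $\mathcal V$ gives $y\ge(\lambda+x_t)/2$ coordinatewise. So $\psi(y)\le\psi(y+\nu)\le\psi(a)+10\rho\omega$, and therefore

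$$|x_t-y|^2\le|x_t-\lambda|^2-|y-\lambda|^2+10\rho\omega. \tag{13}$$

By (11), the right side is at most $51\sigma^2+2\sigma|x_t-y|$. Hence $|x_t-y|\le9\sigma$, and the separation of $\mathcal V$ forces $y\in\Gamma_v$. Then $|y-\lambda|\ge|a_v-\lambda|$, so (12) and (13) give

$$|x_t-y|^2\le\tfrac34t^2+10\rho\omega\le\tfrac78t^2\qquad\text{for }t^2\ge80\rho\omega.$$

Apply Lemma 7 to the points $y(a)$ on each of the disjoint arcs. This yields

$$|A|\ge c(\rho/\sigma)^{d-1}\log\frac{\sigma^2}{80\rho\omega}.$$

Finally take $\mathcal S=\mathcal L_n$ and $\omega=\omega_n$. If $n\ge(R/\sigma)^{5d}$ and $R/\sigma$ is large enough, then $\sigma^2/(80\rho\omega_n)\ge n^{1/(2d)}$. ∎

### C.3 Proof for the Nearest-First Search

*Proof of Theorem 1.* Use the set $\mathcal Y=\{b_1\}\cup\mathcal B\cup\mathcal Z$ of Section 4, translated so that $B(\lambda_0,1)\subset\mathbb R^d_+$. Choose $L$ so that all original coordinates of $y-\lambda$ are at least $2$, for $y\in\mathcal Y$ and $\lambda\in B(\lambda_0,1)$. Choose $M$ so that $\mathrm{dist}(\lambda,\mathcal O_M)\ge2+\max_{y\in\mathcal Y}|y-\lambda|$ for these $\lambda$. Put

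$$\mathcal S_0=\mathcal O_M\cup(\mathcal Y+\mathbb R^d_+).$$

**Geometry near $\lambda_0$.** Let $\bar\lambda$ be the projection of $\lambda$ onto the hyperplane $h=L$, and let $w_\lambda$ be its $w$-component. Define

$$\xi(y)=\langle w(y),w_\lambda\rangle/|w_\lambda|,\qquad \mathcal E(y)=|y-\lambda|^2-|\bar\lambda-\lambda|^2.$$

Let $o$ be the center of $\mathcal B$. In the plane through $o$, $b_1$ and $\bar\lambda$, let $b_2$ be the intersection of $\partial\mathcal B$ with the line $Q(\cdot,b_1)=0$ near $(\xi,\zeta)=(2,3)$. The intersection is transversal, so $b_2$ depends continuously on $\lambda$. At $\lambda=\lambda_0$, direct computation gives:

- $\mathcal E(b_1)=2$, $\mathcal E(b_2)=10$, $\mathcal E>6$ on $\mathcal B$, and $\mathcal E\ge29$ on $\mathcal Z$.
- $b_2-\bar\lambda=\alpha(o-b_2)-\alpha'(b_1-\bar\lambda)$, with $\alpha=2$ and $\alpha'=5$.
- The point $b^\circ=(3.1\mathbf e_1,3.9,L)$ lies in $\mathcal B$, and $Q(b^\circ,b_1)=-0.2$.
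- On $\mathcal Z$, we have $Q(y,b_1)=1-\xi$, $Q(y,b_2)=\xi-5$ and $\mathcal E(y)=41-2\xi$.

For nearby $\lambda$, the last three functions remain affine in $\xi$, and all these numbers vary continuously. Fix $\sigma$ so small that they change by less than $0.01$ on $B(\lambda_0,\sigma)$. All constants below are uniform over this ball.

For $y\in\mathcal B$ we have $2\langle o-b_2,y-b_2\rangle\ge|y-b_2|^2$ and $\langle b_1-\bar\lambda,y-b_2\rangle=Q(y,b_1)$. Together with (1) and $\alpha\ge1$, this gives

$$\mathcal E(y)-\mathcal E(b_2)\ge2|y-b_2|^2-2\alpha'Q(y,b_1)\qquad(y\in\mathcal B). \tag{14}$$

Let $\xi_*\approx5$ be the zero of $Q(\cdot,b_2)$ on $\mathcal Z$. For a large constant $C_*$, put

$$\Gamma=\{y\in\mathcal Z:\xi(y)=\xi_*-C_*\sqrt\omega\}.$$

For small $\omega$, this is a $(d-4)$-dimensional sphere of radius at least $2$, on which $\mathcal E$ takes a constant value $\mathcal E_\Gamma$. We show that covering $\Gamma$ takes many outputs.

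**Reduction to $\mathcal Y$.** Let $a_1,a_2,\dots$ be the outputs of the search on $\mathcal S$. Then $\mathcal E(a_k)$ is nondecreasing, and $Q(a_k,a_j)\le0$ for $j<k$. Also $\mathcal E(a_k)\le\mathcal E(y)$ for every $y\in\mathcal S$ not covered before step $k$. By (1), only the initial outputs with $\mathcal E(a_k)\le\mathcal E_\Gamma$ can cover a point of $\Gamma$, and we consider only these.

By the choice of $M$, each such $a_k$ is within $\omega$ of $y_k+\nu_k$, with $y_k\in\mathcal Y$ and $\nu_k\ge0$. The vectors $a_k-\lambda$ are bounded and have all coordinates at least $1$. If an earlier $a_j$ covers $y_k$, then

$$0\ge Q(a_k,a_j)\ge Q(y_k,a_j)+|\nu_k|-C\omega\ge|\nu_k|-C\omega.$$

Otherwise $\mathcal E(a_k)\le\mathcal E(y_k)$, which gives $\langle y_k-\lambda,\nu_k\rangle\le C\omega$. In both cases $|a_k-y_k|\le C\omega$. Consequently, for some constant $C_1$:

(i) $Q(y_k,y_j)\le C_1\omega$ for $j<k$.

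(ii) If $y\in\mathcal Y$ has $Q(y,y_j)<-C_1\omega$ for all $j<k$, then $\mathcal E(y_k)\le\mathcal E(y)+C_1\omega$.

**Outputs near the point.** By (ii), $y_1=b_1$. Outputs with $y_k=b_1$ cover no point of $\Gamma$, since $Q(\cdot,b_1)<-3$ there. So if $\Gamma$ is covered, there is a first index $j$ with $y_j\ne b_1$.

**Outputs near the ball.** Moving a distance $C\omega$ from $b_2$ toward $b^\circ$ gives a point $y\in\mathcal B$ with $Q(y,b_1)<-C_1\omega$. By (ii), $\mathcal E(y_j)\le\mathcal E(b_2)+C\omega$, so $y_j\in\mathcal B$. By (i) and (14), $|y_j-b_2|\le C\sqrt\omega$.

Now let $k>j$ with $y_k\in\mathcal B$, and put $t=|y_k-b_2|$. Using (14), (i) and (1),

$$2t^2-C\omega\le\mathcal E(y_k)-\mathcal E(y_j)\le|y_k-y_j|^2+2C_1\omega\le(t+C\sqrt\omega)^2+2C_1\omega.$$

Hence $t\le C\sqrt\omega$. Every output with $y_k\in\mathcal B$ therefore satisfies $Q(y,a_k)\le(C-C_*/2)\sqrt\omega$ for $y\in\Gamma$. None of these constants depends on $C_*$. Choosing $C_*$ large, we conclude that these outputs cover no point of $\Gamma$.

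**Outputs near the sphere.** If $y_k\in\mathcal Z$, then $k>j$. By (i) and $|y_j-b_2|\le C\sqrt\omega$, we have $Q(y_k,b_2)\le C\sqrt\omega$. Thus $\xi(y_k)\le\xi_*+C\sqrt\omega$, and so $\mathcal E(a_k)\ge\mathcal E_\Gamma-C\sqrt\omega$. By (1), $a_k$ covers only points of $\Gamma$ within distance $C\omega^{1/4}$ of itself.

Covering $\Gamma$ with balls of this radius takes at least $c\,\omega^{-(d-4)/4}$ balls. This proves the first claim, and the second follows from (2). ∎
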